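# A SEPARATION THEOREM FOR TIME-VARYING REGRESSION OF PRODUCT FORM

Claude

*Autonomous unpublished manuscript*

## Summary

We study the model $Y_n=t_n(X_n)R(X_n)+Z_n$, in which $t_n$ is close to an unknown, possibly unbounded gain $c_n$ and the shape $R$ is also unknown. Gain and shape range over known classes that are closed under shrinkage and bounded at each time. Their members must come within a fixed factor of their maximum on a fixed proportion of the domain. The classes are otherwise arbitrary. We assume design densities bounded above and below and noise of bounded variance, and we allow small perturbations. We prove that the regression can be tracked pointwise in mean square if and only if each factor can be estimated in the absence of the other. The same equivalence holds for each regular rate slower than $n^{-1/2}$. For Hölder shapes and gains with small $k$-th differences we deduce minimax rates and sharp conditions for weak and strong consistency.

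*Key words and phrases:* Time-varying regression, multiplicative model, minimax rate, oracle property, strong consistency.

## 1. Introduction

Consider independent observations $(X_n,Y_n)$ with

$$Y_n=R_n(X_n)+Z_n,\qquad R_n(x)=t_n(x)R(x),\tag{1}$$

where the noise is centred and has bounded variance. Suppose that, for some unknown numbers $c_n$,

$$\varepsilon_n=\sup_x|t_n(x)-c_n|\to0.\tag{2}$$

We call $c=(c_n)$ the *gain* and $R$ the *shape*. The task is to estimate $R_n(x)$ from the first $n$ observations. If the gain is unbounded, the shape must be learnt with relative error $o(1/|c_n|)$ from data recorded at other, unknown gains.

Greblicki, Rutkowska and Rutkowski [9] gave sufficient conditions for weak and strong pointwise consistency of an orthogonal series estimate in this model. For $c_n=n^q$ their Theorems 4 and 5 require $q<1/3$ and $q<1/6$, respectively, however smooth $R$ may be. Further sufficient conditions for estimates of this type are in Rutkowski [16] and Duda, Jaworski and Rutkowski [7]. Regression that is smooth in rescaled time, with fixed amplitude, was studied by Vogt [19] and Zhang and Wu [21]. Product structure in that setting was used by Hu, Huang and You [11] and by Chen, Smetanina and Wu [4]. Risk bounds under general drift are given by Mazzetto and Upfal [13] and Brock and Nagler [2]. For additive models, Horowitz, Klemelä and Mammen [10] showed that a smooth component can be estimated as well as if the others were known.

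Our main result, Theorem 1, replaces sufficient conditions by a necessary and sufficient one. Under assumptions (A1)–(A3) below, tracking is possible exactly when two simpler problems can be solved: following the gain with no shape present, and estimating the shape by stationary regression. The theorem assumes no smoothness, convexity or slow variation, and the design density may change with time. We know of no earlier equivalence of this kind.

As an application, let $R$ be $\beta$-Hölder in $p$ variables, and let $|c_n|\le a_n$ and $|\Delta^kc_n|\le\delta_n$. Under (A1)–(A3) and the regularity conditions of Section 5, the minimax rate is

$$\delta_n^{1/(2k+1)}+(a_n^{p/\beta}/n)^{\beta/(2\beta+p)},$$

provided $\varepsilon_n$ is of no larger order. Weak consistency is attainable if and only if $\delta_n\to0$ and $a_n=o(n^{\beta/p})$. Strong consistency is attainable if $\delta_n\log^kn\to0$ and $a_n=o((n/\log\log n)^{\beta/p})$, and neither condition can be relaxed to a bound of the same order. Thus speed and size of the gain are restricted separately, and the restriction on speed involves neither $\beta$ nor $p$.

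Our hypotheses and those of [9] are not nested. We need (A3), which holds in the example of [9] for continuous $R$ and cannot be omitted from Theorem 1. Our estimate uses knowledge of the classes and of a bound on $\varepsilon_n$. It also searches a large finite set, so unlike that of [9] it is not a cheap recursion.

Section 2 defines the problems and the estimate. Theorem 1 is proved in Section 3, and almost sure convergence is treated in Section 4. Section 5 deals with smooth classes, and Section 6 gives examples.

## 2. Preliminaries and assumptions

All assumptions concern a known set $S$ with a probability measure $\nu$, for instance a cube containing the point of interest. An observation with $X_i\notin S$ is treated as missing. Put

$$\|c\|_n=\max_{i\le n}|c_i|,\qquad \|R\|=\sup_S|R|,\qquad \langle y\rangle=\min(|y|,1).$$

We use freely that $\langle y+z\rangle\le\langle y\rangle+\langle z\rangle$ and $\langle ty\rangle\le\max(1,|t|)\langle y\rangle$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the classes and on $K$ and $r$ below, but not on $n$, $x$ or the law of the data.

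Let $\mathcal C$ be a class of real sequences and $\mathcal F$ a class of measurable functions on $S$, each with a nonzero member. We assume the following.

**(A1)** Both classes are closed under multiplication by numbers in $[-1,1]$.

**(A2)** $\|R\|\le1$ on $\mathcal F$, and $A_n=\sup_{c\in\mathcal C}\|c\|_n$ is finite for each $n$.

**(A3)** There is a constant $B$ such that, for all $c\in\mathcal C$, $R\in\mathcal F$ and $n$,

$$\#\{i\le n:|c_i|\ge\|c\|_n/B\}\ge n/B,\qquad \nu\{|R|\ge\|R\|/B\}\ge1/B.$$

We may take $B\ge4$ to be a power of two. Zeros and changes of sign are allowed in both factors. One of the indices counted in (A3) is at most $n-n/B+1$. Iterating this observation gives

$$\|c\|_{2n}\le C\|c\|_n,\qquad 0<A_n\le A_{2n}\le CA_n\qquad(n\ge2B).\tag{3}$$

In particular $A_n$ grows at most polynomially.

A positive sequence $r=(r_n)$ is *regular* if it is nonincreasing, tends to zero, and $n^\gamma r_n$ is nondecreasing for some $\gamma\in(0,1/2)$. Then

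$$r_n\le Cr_{2n},\qquad nr_n^2\ge\kappa n^{1-2\gamma},\qquad\sum_{i\le n}r_i^2\le Cnr_n^2.\tag{4}$$

Every positive null sequence $(y_n)$ is majorized by a regular one, namely $\sup_jy_j\min(1,(j/n)^{1/4})$.

We say that independent observations have *signal* $g=(g_i)$ and *constant* $K\ge1$ if two conditions hold. First, on $S$ the law of $X_i$ has a $\nu$-density between $1/K$ and $K$. Second, on $\{X_i\in S\}$,

$$Y_i=g_i(X_i)+Z_i+e_i,\tag{5}$$

$$E(Z_i\mid X_i)=0,\qquad E(Z_i^2\mid X_i)\le K,\qquad E(\langle e_i\rangle^2\mid X_i)\le v_i.\tag{6}$$

Here the triples $(X_i,Z_i,e_i)$ are independent, and the numbers $v_i$ are called *levels*. The perturbation $e_i$ may include rare gross errors. At time $n$ we require

$$\sum_{i=n-l+1}^nv_i\le Klr_n^2,\qquad l=1,\dots,n.\tag{7}$$

Model (1) has signal $c_iR$ and levels $\varepsilon_i^2$. If $\varepsilon_n=O(r_n)$, then by (4) it satisfies (7) for all $n$ with a suitable $K$. Since $|R_n(x)-c_nR(x)|\le\varepsilon_n$, we take $c_nR(x)$ as the target.

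We compare three problems, each with $n$ observations and constant $K$.

*Tracking.* The signal is $c_iR$ with $c\in\mathcal C$ and $R\in\mathcal F$, and (7) holds. The target is $c_nR(x)$.

*Gain.* There are no covariates. Observation $i$ is present with probability at least $1/K$, and then equals $c_i+Z_i+e_i$, where $c\in\mathcal C$. Condition (6) holds given presence, and (7) holds. The target is $c_n$.

*Shape.* The signal is $A_nR$ for all $i\le n$, with $R\in\mathcal F$, and (7) is required only for $l=n$. The target is $A_nR(x)$.

Let $T_n(K,r)$, $G_n(K,r)$ and $H_n(K,r)$ be the respective minimax root mean square errors. The supremum runs over all admissible laws and, outside the expectation, over $x\in S$. Estimates are jointly measurable in $x$ and the data, and may be randomized. The value $r=0$ means that there is no perturbation.

We now define the tracking estimate. Let $m$ be the power of two with $n/4<m\le n/2$, and put $N=m/(4B)$. The ingredients are finite sets $\mathcal C_m\subset\mathcal C$ and $\mathcal F_m\subset\mathcal F$, a gain estimate $\Gamma_n$, a shape estimate $\Phi_N$, and constants $K_1,K_2$ fixed in Lemma 4. Put $\psi(y)=\max(-1,\min(y,1))$, $\alpha=1/(1+16K)$ and

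$$d_m(g,g')^2=\frac1m\sum_{i\le m}\int\langle g_i-g_i'\rangle^2\,d\nu.\tag{8}$$

*Step 1.* Toss a fair coin for each $i\le m$. The *candidates* are the products of a member of $\mathcal C_m$ and a member of $\mathcal F_m$. For two candidates let $D_i=\psi(g'_i(X_i)-g''_i(X_i))$ and

$$W(g',g'')=\sum\psi\big(\alpha D_i\,[2Y_i-g_i'(X_i)-g_i''(X_i)]\big),\tag{9}$$

the sum being over heads with $X_i\in S$. Say that $g''$ *beats* $g'$ if $W(g',g'')\le0$. Let $\hat g$ be a candidate whose largest distance to a candidate beating it is least. Normalize its factors to write $\hat g_i(x)=s\,u_iw(x)$, with $s\ge0$ and, if $s>0$, $\|u\|_m=\|w\|=1$. Put

$$I=\{i\le m:|u_i|\ge1/B\},\qquad S'=\{x\in S:|w(x)|\ge1/B\}.$$

If $s\le r_m$, or if $I$ contains fewer than $N$ tails, set $\hat R_n=0$ and stop.

*Step 2.* Apply $\Phi_N$ to the pairs $(X_i,Y_i/(K_1u_i))$ for the first $N$ tails in $I$. Multiply the result by $K_1$ to get $\hat V(x)$.

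*Step 3.* Apply $\Gamma_n$ to the following sequence. For $i\le m$ the term is $su_i/B$. For $m<i\le n$ it is $Y_i/(Bw(X_i))$ if $X_i\in S'$, and is missing otherwise. Multiply the result by $B$ to get $\hat U$.

*Step 4.* Truncate $\hat U$ and $\hat V(x)$ to $[-K_2s,K_2s]$ and put

$$\hat R_n(x)=\hat U\,\hat V(x)/s.\tag{10}$$

Step 1 is a selection by tests in the manner of Birgé [1], with truncation as in Catoni [3]. Formula (10) is the rank-one case of cross approximation [8].

Two known results will be used. We write KL for the Kullback–Leibler divergence.

**LEMMA A** (see Tsybakov [18], Chapter 2). *(i) If a test identifies each of $P_1,\dots,P_M$ with error probability at most $1/2$, then $\frac12\log M\le\log2+\max_j\mathrm{KL}(P_j,P_*)$ for every probability measure $P_*$. (ii) The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12\exp(-\mathrm{KL}(P,P'))$.*

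**LEMMA B** (Robbins and Siegmund [15]). *If $U_1,U_2,\dots$ are independent and uniform on $[0,1]$, then $\limsup_n n\min_{i\le n}U_i/\log\log n=1$ almost surely.*

## 3. Convergence in mean square

Throughout this section (A1)–(A3) hold and $r$ is regular. We first show that solvability of the two simpler problems limits the size of the classes. The passage from prediction risk to entropy follows Yang and Barron [20].

**LEMMA 1.** *Suppose that*

$$G_n(2,0)+H_n(2,0)=O(r_n).\tag{11}$$

*Then, for large $m$, the sets $\mathcal C_m$ and $\mathcal F_m$ can be chosen so that $\log(|\mathcal C_m||\mathcal F_m|)\le Cmr_m^2$ and every product $cR$, $c\in\mathcal C$, $R\in\mathcal F$, is within $d_m$-distance $Cr_m$ of a candidate.*

PROOF. Suppose that a family of laws $P_\theta$, a pseudometric $d$ and a law $P_*$ satisfy

$$\mathrm{KL}(P_\theta,P_*)\le Cmr_m^2,\qquad\int\sqrt{dP_\theta\,dP_{\theta'}}\le e^{-\kappa m\,d(\theta,\theta')^2}.$$

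Suppose also that there are $M=\lceil e^{\Lambda mr_m^2}\rceil$ points at mutual distances exceeding $\Lambda r_m$. Maximum likelihood identifies each of them with error probability at most $(M-1)e^{-\kappa\Lambda^2mr_m^2}$. For a large constant $\Lambda$ this is below $1/2$, and Lemma A(i) is contradicted. Hence a maximal $\Lambda r_m$-separated set has at most $e^{\Lambda mr_m^2}$ points, and it is a $\Lambda r_m$-net. We apply this twice, with standard normal $Z_i$.

Let $P_c$ be the law of $(c_i+Z_i)_{i\le m}$. The affinity bound holds with $d^2=m^{-1}\sum(c_i-c'_i)^2$. Consider the gain problem at time $i$ with each observation present with probability $1/2$. Condition on the absence of observation $i$, and average the estimate over the remaining pattern of absences. By (11) this gives a predictor $\pi_i$, based on the first $i-1$ observations, with $E(\pi_i-c_i)^2\le Cr_i^2$. Let $P_*$ have successive conditional laws $N(\pi_i,1)$. By (4),

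$$\mathrm{KL}(P_c,P_*)=\tfrac12\sum_{i\le m}E(\pi_i-c_i)^2\le Cmr_m^2.$$

Next let $P_R$ be the law of $(X_i,A_iR(X_i)+Z_i)_{i\le m}$, with $X_i$ drawn from $\nu$. The affinity equals $\prod_i\int\exp(-A_i^2(R-R')^2/8)\,d\nu$. By (3), the factors with $i\ge m/2$ give the required bound with $d^2=\int\langle A_m(R-R')\rangle^2d\nu$.

For $j=\lfloor i/2\rfloor\ge2B$, multiply response $l$ by $A_j/A_l$, for $l=j,\dots,2j-1$. This produces data for the shape problem of size $j$. By (3) and (11) we obtain a predictor $\pi_i(x)$ of $A_iR(x)$ with mean square error at most $Cr_i^2$, uniformly in $x$. For the finitely many smaller $i$ use zero. Let $P_*$ draw $X_i$ from $\nu$ and the response from $N(\pi_i(X_i),1)$. Again $\mathrm{KL}(P_R,P_*)\le Cmr_m^2$.

The two nets suffice, because $|c_iR-c_i'R'|\le|c_i-c_i'|+A_m|R-R'|$. ∎

**LEMMA 2.** *Assume (11), and take the sets of Lemma 1. In the tracking problem with signal $g=cR$, for large $n$,*

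$$P\{d_m(\hat g,g)>Cr_m\}\le e^{-mr_m^2}.$$

PROOF. Fix a candidate $g'$ with $d_m(g',g)\le Cr_m$, and put $e_i'=e_i+g_i(X_i)-g_i'(X_i)$. By (7),

$$\sum_{i\le m}E(\langle e_i'\rangle^2;X_i\in S)\le Cmr_m^2.$$

Let $g''$ be another candidate, and put $y_i=\alpha(D_i^2/2+2D_iZ_i)$. If $|e_i'|\le1$, the argument of $\psi$ in (9) is at least

$$\alpha(D_i^2+2D_iZ_i-2|D_i||e_i'|)\ge y_i-2\langle e_i'\rangle^2.$$

The $i$-th summand of (9) is therefore at least $\psi(y_i)-2\langle e_i'\rangle^2$. This also holds if $|e_i'|>1$, since $|\psi|\le1$.

For every real $y$ we have $e^{-\psi(y)}\le1-y+y^2$. Thus the exponential of minus the summand is at most $1-y_i+y_i^2+18\langle e_i'\rangle^2$. By the choice of $\alpha$,

$$E(-y_i+y_i^2\mid X_i)\le-\alpha D_i^2/2+\alpha^2(1/4+4K)D_i^2=-\alpha D_i^2/4.$$

Independence and the lower bound on the densities now give

$$P\{W(g',g'')\le0\}\le Ee^{-W(g',g'')}\le\exp\{-\kappa m\,d_m(g',g'')^2+Cmr_m^2\}.$$

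Take a union bound over the candidates. For a large constant $\Lambda$, with probability at least $1-e^{-mr_m^2}$, no candidate farther than $\Lambda r_m$ from $g'$ beats $g'$. On that event $\hat g$ has the same property, by its definition. Since $W$ is antisymmetric, one of $g'$ and $\hat g$ beats the other. Hence $d_m(\hat g,g')\le\Lambda r_m$. ∎

**LEMMA 3.** *Suppose that $d_m(\hat g,cR)\le Cr_m$ and that $m$ is large. Put $\bar c=\|c\|_m$ and $\bar R=\|R\|$. Then $\bar c\bar R\le C(s+r_m)$. If $s>0$, there are numbers $\lambda,\mu$ with $|\lambda|\le B\bar R$ and $|\mu|\le B\bar c$ such that*

$$\int_{S'}\langle\bar c\,(R/w-\lambda)\rangle^2d\nu\le Cr_m^2,\tag{12}$$

$$\frac1m\sum_{i\in I}\langle\bar R\,(c_i/u_i-\mu)\rangle^2\le Cr_m^2,\tag{13}$$

$$\frac1m\sum_{i\le m}\langle su_i-\lambda c_i\rangle^2\le Cr_m^2,\qquad|s-\lambda\mu|\le Cr_m.\tag{14}$$

PROOF. By (A3), $|c_iR(x)|\ge\bar c\bar R/B^2$ on a set of pairs $(i,x)$ of normalized measure at least $B^{-2}$. Everywhere $|\hat g|\le s$. Hence $\langle(\bar c\bar R/B^2-s)_+\rangle\le Cr_m<1$, which proves the first claim.

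If $\bar c=0$, take $\lambda=0$. Otherwise (A3) provides an index $j\le m$ with

$$|c_j|\ge\bar c/B,\qquad\int\langle c_jR-su_jw\rangle^2d\nu\le Cr_m^2.$$

For $\lambda=su_j/c_j$ we have $\bar c\,|R/w-\lambda|\le B^2|c_jR-su_jw|$ on $S'$, and (12) follows. Since $|R/w|\le B\bar R$ on $S'$, truncating $\lambda$ to $[-B\bar R,B\bar R]$ preserves (12). Interchanging the roles of $i$ and $x$ gives (13).

The factors of $\hat g$ satisfy (A3), so $|I|\ge m/B$ and $\nu(S')\ge1/B$. Consider the identities

$$su_i-\lambda c_i=\frac{su_iw-c_iR}{w}+c_i\Big(\frac Rw-\lambda\Big),\qquad s-\lambda\mu=\frac{su_i-\lambda c_i}{u_i}+\lambda\Big(\frac{c_i}{u_i}-\mu\Big).$$

Apply $\langle\cdot\rangle^2$, and average the first identity over $\{1,\dots,m\}\times S'$ and the second over $I$. This gives the first bound in (14) and $\langle s-\lambda\mu\rangle\le Cr_m<1$, hence the second. ∎

The pilot $\hat g$ is accurate only on average over time and space. The next lemma shows that this is enough to reduce the pointwise problem to the two simpler ones. Let $\mathcal G_m$ be generated by the coins and the observations marked heads.

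**LEMMA 4.** *Assume (11). There are constants $K_1,K_2,K'$ and, for large $m$, events $\Omega_m\in\mathcal G_m$ with $P(\Omega_m^c)\le2e^{-mr_m^2}$ for which the following holds in the tracking problem.*

*On $\Omega_m\cap\{s\le r_m\}$ the error of $\hat R_n(x)$ is at most $Cr_n$. On $\Omega_m\cap\{s>r_m\}$, conditionally on $\mathcal G_m$, the inputs of $\Gamma_n$ and $\Phi_N$ are admissible for the gain and shape problems with constant $K'$. If $\mathcal E_n$ and $\mathcal E'_N(x)$ are the absolute errors of these two estimates, then on the latter event*

$$|\hat R_n(x)-c_nR(x)|\le C\{r_n+\mathcal E_n+\mathcal E_N'(x)\}.\tag{15}$$

PROOF. Let $\Omega_m$ be the event that $d_m(\hat g,cR)\le Cr_m$, with the constant of Lemma 2, and that for each $c'\in\mathcal C_m$ the set $\{i\le m:|c_i'|\ge\|c'\|_m/B\}$ contains at least $N$ tails. By Hoeffding's inequality the second requirement fails with probability at most $\exp(Cmr_m^2-m/(8B))$. This gives the bound on $P(\Omega_m^c)$.

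Work on $\Omega_m$. By (3) and Lemma 3,

$$\|c\|_n\le C\bar c,\qquad|c_nR(x)|\le C(s+r_m).$$

This settles the case $s\le r_m$. Now let $s>r_m$ and condition on $\mathcal G_m$. The numbers $\lambda,\mu$ are then fixed. The observations marked tails and those after time $m$ remain independent, with their original laws.

By (3) we can choose $K_1$ with $BA_m\le K_1A_N$. The responses in Step 2 are

$$\frac{\mu}{K_1}R(X_i)+\frac{Z_i}{K_1u_i}+\frac1{K_1}\Big\{\frac{e_i}{u_i}+\Big(\frac{c_i}{u_i}-\mu\Big)R(X_i)\Big\}.$$

By (A1) the signal belongs to $A_N\mathcal F$. The noise is centred and has bounded variance. By (7) and (13) the levels sum to at most $Cmr_m^2\le CNr_N^2$. These data are therefore admissible, and $\hat V(x)$ estimates $V=\mu R(x)$.

In Step 3 the signal is $\lambda c/B$, which lies in $\mathcal C$. For $i>m$ the observation is present with probability at least $1/(KB)$, and then equals

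$$\frac{\lambda c_i}B+\frac{Z_i}{Bw(X_i)}+\frac1B\Big\{\frac{e_i}{w(X_i)}+c_i\Big(\frac{R(X_i)}{w(X_i)}-\lambda\Big)\Big\}.$$

Given presence, $X_i$ has a bounded density on $S'$. By (12) the level is thus at most $C(v_i+r_m^2)$.

For $i\le m$ there is no noise, and the perturbation is $(su_i-\lambda c_i)/B$. By (14) these levels sum to at most $Cmr_m^2$. A window in (7) that reaches such an index has length greater than $n/2$. Hence (7) holds with a larger constant, and $\hat U$ estimates $U=\lambda c_n$.

Both $|U|$ and $|V|$ are at most $C\bar c\bar R\le Cs$. Choose $K_2$ so that they are at most $K_2s$. Truncation then does not increase the errors. Since $UV=\lambda\mu\,c_nR(x)$,

$$|\hat R_n(x)-c_nR(x)|\le K_2|\hat U-U|+K_2|\hat V(x)-V|+\frac{|c_nR(x)|}{s}\,|\lambda\mu-s|.$$

The last term is $O(r_n)$ by (14). ∎

**LEMMA 5.** *For every $K$ and all large $n$,*

$$G_n(K,r)\le C\,T_n(K,r),\qquad H_n(K,r)\le C\max_{n/B\le j\le n}T_j(12K,r).$$

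PROOF. Fix $R^0\in\mathcal F$ and $x^0$ with $R^0(x^0)\ne0$. Given data for the gain problem, attach to each observation present an independent $X_i$ drawn from $\nu$, and multiply the response by $R^0(X_i)$. This gives admissible tracking data. Estimate at $x^0$ and divide by $R^0(x^0)$ to obtain the first inequality.

For the second, choose $c\in\mathcal C$ with $\|c\|_n\ge A_n/2$. By (A3) there is $j\in[n/B,n]$ with $|c_j|\ge A_n/(2B)$. Arrange the $n$ observations of the shape problem on a circle. For each position $t$, take the $j$ consecutive observations ending at $t$, and multiply the $i$-th response by $c_i/A_n$. The signal becomes $c_iR$. Apply a tracking estimate for time $j$ and multiply by $A_n/c_j$. Call the result $\theta_t$.

Call $t$ *bad* if the levels have average greater than $12Kr_n^2$ on some arc ending at $t$. Among such arcs select disjoint ones greedily, longest first. Their threefold enlargements cover all bad positions. As the levels sum to at most $Knr_n^2$, at most $n/4$ positions are bad. For every other $t$ the data are admissible for tracking with constant $12K$, because $r_n\le r_j$.

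Let $\hat\theta$ be a median of the $\theta_t$, and put $\theta=A_nR(x)$. At least $n/2$ of the $\theta_t$ are at least as far from $\theta$ as $\hat\theta$ is. At least $n/4$ of these come from positions that are not bad. Therefore

$$(\hat\theta-\theta)^2\le\frac4n\sum_{t\text{ not bad}}(\theta_t-\theta)^2.$$

Taking expectations completes the proof. ∎

We can now state the main result.

**THEOREM 1.** *Let $\mathcal C$ and $\mathcal F$ satisfy (A1)–(A3).*

*(a) Let $r$ be regular. Then $T_n(K,r)=O(r_n)$ for every $K$ if and only if $G_n(K,r)=O(r_n)$ and $H_n(K,r)=O(r_n)$ for every $K$.*

*(b) $T_n(K,r)\to0$ for every $K$ and every regular $r$ if and only if both $G_n(K,r)$ and $H_n(K,r)$ have this property.*

PROOF. Necessity in both parts follows from Lemma 5 and (4).

Suppose that (11) holds, and use nearly minimax $\Gamma_n$ and $\Phi_N$ in (10). Always $|\hat R_n(x)|\le K_2^2A_n$. By (3) and (4), the event $\Omega_m^c$ therefore contributes $O(r_n^2)$ to the mean square error. Lemma 4 gives, for large $n$,

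$$T_n(K,r)\le C\{r_n+G_n(K',r)+H_N(K',r)\}.\tag{16}$$

The hypotheses in (a) imply (11), and $r_N\le Cr_n$, so (a) follows.

For (b), choose a regular $r'$ with $r'_n\ge r_n+G_n(2,0)+H_n(2,0)$. Then (11) and (16) hold for $r'$, and $T_n(K,r)\le T_n(K,r')\to0$. ∎

## 4. Almost sure convergence

The pilot and the shape estimate are recomputed only at dyadic times. The shape errors therefore need to be summable only along those times. This is the source of the iterated logarithm in Theorem 5.

**THEOREM 2.** *Assume (A1)–(A3) and (11), with $r$ regular. Suppose that for every constant there are gain and shape estimates such that, for each $\eta>0$,*

$$\sum_n\sup P(\mathcal E_n>\eta)<\infty,\qquad\sum_l\sup P(\mathcal E'_{2^l}(x)>\eta)<\infty,\tag{17}$$

*the suprema being over admissible laws and over $x$. Let an infinite sequence of observations have signal $c_iR$, with $c\in\mathcal C$ and $R\in\mathcal F$, and constant $K$. Let it satisfy (7) for every $n$. Then the estimate (10), built from the estimates for the constant $K'$ of Lemma 4, satisfies*

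$$\hat R_n(x)-c_nR(x)\to0\quad\text{almost surely, for each }x\in S.$$

PROOF. Use the same coins and the same shape estimate for all $n$ that share a value of $m$. By the Borel–Cantelli lemma, $\Omega_m$ occurs for all large dyadic $m$. By Lemma 4 and (17), the probabilities of

$$\Omega_m\cap\{s>r_m,\ \mathcal E_n>\eta\}\qquad\text{and}\qquad\Omega_m\cap\{s>r_m,\ \mathcal E'_N(x)>\eta\}$$

are summable over $n$ and over dyadic $m$, respectively. Apply the Borel–Cantelli lemma again, and then the error bounds of Lemma 4. ∎

## 5. The rate of convergence for smooth classes

Let $S=[0,1]^p$, let $\nu$ be Lebesgue measure, and fix $\beta>0$ and an integer $k\ge1$. Let $\mathcal F$ consist of the functions that satisfy (A3) and have $\beta$-Hölder norm at most one. This means that the derivatives of order less than $\beta$ are bounded by one, and that those of the highest such order $\ell$ are $(\beta-\ell)$-Hölder with constant one.

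Let $\mathcal C$ consist of the sequences that satisfy (A3) and

$$|c_n|\le a_n,\qquad|\Delta^kc_n|\le\delta_n\quad(n>k),\tag{18}$$

where $\Delta c_n=c_n-c_{n-1}$. We assume that $a_n\ge1$ is nondecreasing, that $\delta_n>0$ is nonincreasing, and that

$$a_{2n}\le Ca_n,\qquad\delta_n\le C\delta_{2n},\qquad\Delta^ka_n=O(\delta_n).$$

We take $B$ so large that every sequence with $a_n\le c_n\le3a_n$ satisfies (A3). This choice and the condition on $\Delta^ka_n$ are needed only for lower bounds. Put

$$\rho_n=\delta_n^{1/(2k+1)}+(a_n^{p/\beta}/n)^{\beta/(2\beta+p)}.\tag{19}$$

For constant $a_n$ the second term is the rate of Stone [17]. Its dependence on the amplitude corresponds to the dependence on the noise level studied by DeVore et al. [5].

By the *Gaussian model* we mean (1) with uniform $X_i$, standard normal $Z_i$ independent of the design, and $t_i\equiv c_i$. All lower bounds below hold already in this model, which is covered by the setting of [9].

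The two simpler problems are solved by local polynomials and the median device of Nemirovsky and Yudin [14].

**LEMMA 6.** *For every $K$ there are positive constants $L_0$, $\alpha_0$ and $C$ with the following property. Let $L\ge L_0$ and $M\ge1$ be integers with $Lr_n^2\le\alpha_0$ and $ML\le n/2$. Then there are gain and shape estimates whose errors exceed*

$$C\{L^{-1/2}+\delta_n(ML)^k\}\qquad\text{and}\qquad C\{L^{-1/2}+a_n(ML/n)^{\beta/p}\},$$

*respectively, with probability at most $e^{-M/6}$.*

PROOF. We form $M$ disjoint groups of observations.

For the gain, group $j\in\{0,\dots,M-1\}$ consists of the times $n-j-Ml$, $0\le l<L$. Let $\phi_i=(1,z_i,\dots,z_i^{k-1})^\top$ with $z_i=(n-i)/(ML)$, and let $\phi_i=0$ if the observation is missing. Put $b=C\delta_n(ML)^k$.

For the shape, each group has $\lfloor n/M\rfloor$ observations. Take a cube in $S$ that contains $x$ and has side $h=(ML/n)^{1/p}$. If $X_i$ is in this cube, let $\phi_i$ list the monomials of degree less than $\beta$ in $(X_i-x)/h$, starting with the constant. Otherwise let $\phi_i=0$. Put $b=Ca_nh^\beta$.

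By Newton's and Taylor's formulas, respectively, on $\{\phi_i\ne0\}$ we have

$$Y_i=\phi_i^\top\theta+b_i+Z_i+e_i,\qquad|b_i|\le b,$$

where the first coordinate of $\theta$ is the target. In each group, for $L_0$ large,

$$|\phi_i|\le C,\qquad\sum P(\phi_i\ne0)\le CL,\qquad\lambda_{\min}\Big(\sum E\phi_i\phi_i^\top\Big)\ge\kappa L.$$

The last bound holds because monomials are linearly independent on a cube. In the gain problem one also approximates the integrals by Riemann sums.

By (7), the sum of $E(\langle e_i\rangle^2;\phi_i\ne0)$ over all groups is at most $CMLr_n^2$. In at least nine tenths of the groups it is therefore at most $CLr_n^2$. Fix such a group, and take $L_0$ large and $\alpha_0\le1$ small. By the inequalities of Chebyshev, Markov and Cauchy–Schwarz, the following all hold with probability at least $9/10$:

- $\lambda_{\min}(\sum\phi_i\phi_i^\top)\ge\kappa L/2$;
- $|e_i|\le1$ whenever $\phi_i\ne0$;
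- $|\sum\phi_iZ_i|\le C\sqrt L$;
- $\sum|\phi_i|(b+\langle e_i\rangle)\le CL(b+r_n)$.

Least squares in this group then has error at most $C(L^{-1/2}+b)$, since $r_n\le L^{-1/2}$. The groups are independent, and the expected number of such successes is at least $0.81M$. By Hoeffding's inequality, more than half succeed with probability at least $1-e^{-M/6}$. Take the median of the $M$ estimates. ∎

**THEOREM 3.** *For the classes of this section and any regular $r$, we have $T_n(K,r)=O(r_n)$ for every $K$ if and only if $\rho_n=O(r_n)$. In the Gaussian model the minimax root mean square error at any fixed $x$ is at least $\kappa\min(\rho_n,1)$ for large $n$.*

PROOF. Let $\rho_n=O(r_n)$, and take $L=\lfloor\alpha_0/r_n^2\rfloor$ in Lemma 6. Then $L^{-1/2}$, $\delta_nL^k$ and $a_n(L/n)^{\beta/p}$ are all $O(r_n)$. Put $\sigma=\max(k,\beta/p)$ and $M_*=\lfloor n/(2L)\rfloor$. In either of the simpler problems we get, for each $M\le M_*$, a closed interval of length $Cr_nM^\sigma$ that misses the target with probability at most $e^{-M/6}$.

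We combine these intervals as in Lepskii [12] and Devroye et al. [6]. Take the least $M$ for which the intervals numbered $M,\dots,M_*$ intersect. Choose a common point and truncate it to $[-a_n,a_n]$. For each $M\le M_*$, the error exceeds $Cr_nM^\sigma$ with probability at most $Ce^{-M/6}$. The mean square error is thus at most $Cr_n^2+Ca_n^2e^{-M_*/6}$, which is $O(r_n^2)$ by (4). Hence $G_n$ and $H_n$ are $O(r_n)$, and Theorem 1 applies.

For the lower bound let $\varphi$ be a smooth function, of one or of $p$ variables, with values in $[0,1]$. Let it equal one on the ball of radius $1/2$ and vanish outside the unit ball. For a small constant $\eta>0$ put $c^0_i=2\eta a_i$ and $R^0\equiv1/2$. We compare $(c^0,R^0)$ with two alternatives.

First replace $R^0$ by $R^0+\eta h^\beta\varphi((\cdot-x)/h)$, where $h=(na_n^2)^{-1/(2\beta+p)}$. This function is in $\mathcal F$. The divergence is at most $Cna_n^2h^{2\beta+p}=C$. The target changes by $2\eta^2a_nh^\beta$, a constant multiple of the second term of (19).

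Next let $l=\lceil\delta_n^{-2/(2k+1)}\rceil$. If $l>n$, the first term of (19) is at most $n^{-1/2}$ and is dominated by the second. Otherwise replace $c^0_i$ by $c_i^0+\eta l^{-1/2}\varphi((i-n)/l)$. The $k$-th differences of the added term are at most $C\eta\delta_n$ and vanish after time $2n+k$, so the new sequence is in $\mathcal C$. The divergence is bounded, and the target changes by $\eta l^{-1/2}/2$.

Lemma A(ii), applied to the two alternatives, proves the lower bound and hence the necessity. ∎

In the next two theorems the observations have signal $c_iR$ and constant $K$, and they satisfy (7) for every $n$ with a given regular $r$. This covers (1) and (2) whenever a null sequence bounding $\varepsilon_n$ is known. The negative statements concern convergence for each fixed pair $(c,R)$, with no uniformity required.

**THEOREM 4.** *If $\delta_n\to0$ and $a_n=o(n^{\beta/p})$, there is an estimate with*

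$$E(\hat R_n(x)-c_nR(x))^2\to0$$

*uniformly over $x\in S$, $c\in\mathcal C$ and $R\in\mathcal F$. If either condition fails, then in the Gaussian model, at any fixed $x$, no estimate is consistent in probability for all $c\in\mathcal C$ and $R\in\mathcal F$.*

PROOF. The two conditions say that $\rho_n\to0$. Apply Theorem 3 with a regular majorant of $r_n+\rho_n$.

For the converse let $\omega_1,\omega_2,\dots$ be independent fair zeros and ones. By dominated convergence, consistency for every pair implies consistency under any prior.

If $\inf\delta_n>0$, take $R=R^0$ and $c_i=c_i^0+\eta\omega_i$. Only $Y_n$ carries information about $\omega_n$, so $\omega_n$ cannot be recovered with probability tending to one.

If $a_n\ne o(n^{\beta/p})$, take $c=c^0$ and

$$R(y)=\tfrac12+\eta\sum_{j\ge1}\omega_j2^{-j\beta}\varphi(2^j(y-x)).\tag{20}$$

The summands are nonconstant on disjoint annuli. Hence $|R(y)-R(x)|\le C\eta|y-x|^\beta$, and the derivatives of order $l$, $1\le l\le\lceil\beta\rceil$, are at most $C\eta|y-x|^{\beta-l}$. It follows that $R\in\mathcal F$ for small $\eta$.

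Let $\xi_n=\min_{i\le n}|X_i-x|$. Given the design, let $j\ge1$ be least with $2^{-j}\le\xi_n$. The first $n$ observations do not depend on $\omega_j$, whereas the target changes with $\omega_j$ by $2\eta^2a_n2^{-j\beta}$. Thus every estimate satisfies

$$P\big\{|\hat R_n(x)-c_nR(x)|\ge\kappa a_n\langle\xi_n\rangle^\beta\ \big|\ X_1,X_2,\dots\big\}\ge\tfrac12.\tag{21}$$

Since $P(\xi_n\ge\kappa n^{-1/p})\ge1/2$, consistency fails. ∎

**THEOREM 5.** *If*

$$\delta_n\log^kn\to0\qquad\text{and}\qquad a_n(\log\log n/n)^{\beta/p}\to0,\tag{22}$$

*there is an estimate with $\hat R_n(x)-c_nR(x)\to0$ almost surely for each $x\in S$, $c\in\mathcal C$ and $R\in\mathcal F$. If either sequence in (22) has a positive lower limit, then in the Gaussian model, at any fixed $x$, no estimate converges almost surely for all $c\in\mathcal C$ and $R\in\mathcal F$.*

PROOF. Enlarge $r$ so that $r_n\ge\rho_n$. The proof of Theorem 3 gives (11). In Lemma 6 take $M=\lceil12\log n\rceil$ for the gain and $M=\lceil12\log\log n\rceil$ for the shape. By (22) we can let $L\to\infty$ so slowly that the lemma applies and both error bounds tend to zero. The failure probabilities are at most $n^{-2}$ and $(\log n)^{-2}$. Hence (17) holds, and Theorem 2 applies.

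Suppose that the second sequence in (22) has a positive lower limit, and use the prior (20). A ball of radius $t$ has measure at most $Ct^p$, so Lemma B gives $\limsup n\xi_n^p/\log\log n\ge\kappa$ almost surely. By (21), the conditional probability, given the design, of an error above a fixed positive constant is at least $1/2$ infinitely often. Almost sure convergence would make this conditional probability tend to zero.

Suppose instead that the first sequence has a positive lower limit. Put $l_j=\log(j+1)$, and take $R=R^0$ and

$$c_i=c_i^0+\eta\sum_{j\ge1}\omega_j\varphi((i-4j^2)/l_j).$$

The summands have disjoint supports, and the $k$-th differences of the added term at $i$ are at most $C\eta\log^{-k}(i+1)$. Hence $c\in\mathcal C$ for small $\eta$.

Given the whole infinite sample, the $\omega_j$ are independent. Let $\pi_j$ be the smaller of the two posterior probabilities for $\omega_j$. The $\pi_j$ are independent and bounded. The divergence between the two values of $\omega_j$ is at most $\eta^2(2l_j+1)/8$, so Lemma A(ii) gives $E\pi_j\ge\kappa/j$. Thus $\sum\pi_j=\infty$ almost surely.

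By the Borel–Cantelli lemma, applied conditionally on the sample, any sequence of guesses of the $\omega_j$ is wrong infinitely often. A strongly consistent estimate, read at the times $4j^2$, would give guesses that are eventually correct. ∎

## 6. Examples

### Power growth

The example in [9] is $t_n(x)=(1+\zeta(x)/n)n^q$, with $\zeta$ bounded and $q$ unknown, $0<q\le Q$. Let $R$ be $\beta$-Hölder on a cube containing $x$, and let the design density be bounded above and below on that cube. Then (A3) holds for some $B$. Given bounds on the constants, take $k=1$, $a_n\asymp n^Q$ and $\delta_n\asymp n^{Q-1}$, and note that $\varepsilon_n=O(n^{Q-1})$. Theorems 4 and 5 give consistency in mean square and almost surely for

$$Q<\min(1,\beta/p).$$

For a Lipschitz function of one variable this is the whole range $Q<1$, in which (2) is guaranteed. The ranges in [9] lie within $Q<1/3$ and $Q<1/6$, and they also require convergence of an expansion of the density.

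If $\zeta=0$, take $k>Q$ and $\delta_n\asymp n^{Q-k}$. Every $Q<\beta/p$ is then allowed. For $Q\ge\beta/p$, Theorem 4 shows that no estimate is consistent on the corresponding classes.

### Seasonal gain

Theorem 1 does not require neighbouring gains to be close. Replace $\Delta$ in (18) by the difference at a known lag $J$. Along the times $n,n-J,n-2J,\dots$ condition (7) holds with constant $JK$. Lemma 6 therefore applies to this subsequence, with $ML\le n/(2J)$, and the positive statements of Theorems 3–5 remain true.

For instance, let $c_n$ be $n^q$ times an unknown $J$-periodic sequence with a known bound. Strongly consistent tracking is possible for all $0\le q<\beta/p$, although $c_{n+1}-c_n$ may be as large as the gain itself.

### The role of (A3)

Take $p=k=1$, $\beta=1/2$, $a_n=n^{2/5}$ and $\delta_n=n^{-1/5}$, and drop (A3) from the definition of $\mathcal C$. Lemma 6 and the combination of intervals do not use (A3), so $G_n$ and $H_n$ still tend to zero.

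Put $l=\lceil n^{3/5}\rceil$. Let $c_i=\eta\delta_n(i-n+l)_+$ for $i\le n$, and keep the gain constant afterwards. This sequence satisfies (18) for large $n$, and only the last $l$ observations carry signal. With probability bounded away from zero, none of their design points lies within $1/l$ of $x$. On that event the data do not distinguish $R^0$ from $R^0+\eta l^{-1/2}\varphi(l(\cdot-x))$. The two targets differ by a quantity of order $n^{1/10}$, so $T_n\to\infty$. Theorem 1 is therefore false if (A3) is simply omitted.
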